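\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\defin}[1]{\textbf{#1}}
\renewcommand{\phi}{\varphi}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Can}{\mathcal{C}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Cl}{\mathscr{K}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\Out}{\mathrm{Out}}

\title{Universal Knowledge Spaces:\\ Which Languages, Which Classes, Which Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partitional knowledge has canonical models but no terminal model. The usual remedy is to fix a language and call a space \emph{universal} if it realizes each description in that language exactly once. We determine when this remedy can accommodate belief-free rationalizability in a game with finitely many agents, states, and actions. Either iterated elimination ends within a computable finite number of rounds in every knowledge space, or rationalizability depends on arbitrarily high transfinite levels of knowledge and \emph{no} language that expresses it has a universal space. Here a language is any set of formulas that names the states and is closed under Boolean connectives and knowledge operators. A two-agent, two-state bet falls under the second case, although it has a universal space when knowledge is replaced by qualitative belief. It follows that the two-agent $\mu$-calculus of knowledge has no canonical model. We also show that a morphism-invariant language in which duplicates can be identified at will is contained in infinitary epistemic logic, and that a theory in a fragment of that logic has a terminal model only if its canonical model is terminal.
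\end{abstract}

\section{Introduction}

Anyone who analyzes a game inside a particular model of the players' information would like some assurance that the choice of model has not decided the outcome. For probabilistic beliefs, the universal type space provides it \cite{MZ,HS98a}. This space contains every hierarchy of beliefs exactly once, and the hierarchy of a type determines its interim correlated rationalizable actions in every finite game \cite{DFM}. For knowledge, modeled by partitions, the situation is less satisfactory. Hierarchies of knowledge continue through all the ordinals, and there is no \emph{terminal} knowledge space, into which every other can be mapped \cite{HS98b,FGHV}.

Bjorndahl and Halpern \cite{BH} obtained the universal type space by translating a canonical model of modal logic. This led them to make universality relative to a class of spaces and a language: a space is universal if it realizes exactly once each description that is realized in the class. They left open which other languages admit such a space. They also asked why knowledge has canonical models but no terminal one, and whether their translation fundamentally fails for knowledge or can instead be used to give it a universal representation.

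There is a familiar partial answer. If we limit the operations by which events may be formed, for instance to knowledge operators, complements, and intersections of size less than some cardinal, then the canonical construction goes through \cite{Aumann,Heifetz97,Meier,Fukuda}. This suggests that the obstruction is one of size. On this view we cannot have all ordinals at once, but for any given application a sufficiently large language will do.

We show that this fails for a very small application. Two agents may accept or decline a bet on one of two states. \emph{No} language that can say whether accepting is rationalizable has a universal knowledge space, whatever else the language contains. We require only that a language be a set of formulas that names the states and is closed under the Boolean connectives and the knowledge operators. Rationalizability is meant in the belief-free sense, in which a type may hold any belief compatible with what it knows \cite{BS,BM}. The failure is specific to knowledge: if agents have qualitative beliefs that may be false, the same game does have a universal space.

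Our main result, Theorem~\ref{thm:games}, settles the question for every finite game, and for every class of knowledge spaces defined by a finitary formula that is commonly known. There are only two possibilities. In the first, iterated elimination always ends within $N$ rounds, for an explicit finite $N$, and the ordinary canonical model is adequate. In the second, no ordinal bounds the number of rounds, no level of the knowledge hierarchy determines behavior, and no language that expresses rationalizability has a universal space. For rational payoffs we can decide which possibility obtains. Thus, for this purpose, enlarging the basic finitary language never helps.

Two further theorems mark out what the canonical construction can do. The translation of \cite{BH} works by identifying duplicates. Theorem~\ref{thm:languages} shows that a morphism-invariant language in which any duplicates can be identified harmlessly is contained in infinitary epistemic logic. Theorem~\ref{thm:classes} shows that a theory in a fragment of this logic has a terminal space if and only if its canonical model is terminal. So the thesis that terminal spaces are canonical models holds for knowledge too, whenever such a theory has a terminal space at all.

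Several earlier results are close to ours. The theorems of Heifetz and Samet \cite{HS98b} and Fagin et al.\ \cite{FGHV} show that high levels of knowledge can differ when all lower levels agree. They leave open whether the differences matter in any fixed finite game, and they do not exclude universality relative to a language. Transfinite elimination is well known for games with infinitely many strategies \cite{Lipman,Apt}; here the game is finite and only the information varies. Finite boundedness is decidable for many monadic inductions \cite{Otto,BOW}, so decidability alone is not surprising. The new points are the gap between a finite bound and no ordinal bound, and its equivalence with the existence of a universal space. Finite branching is known to govern whether a complete finitary theory has a unique model up to bisimulation \cite{Fagin,Kol} (see also \cite{Simon}); Theorem~\ref{thm:classes} shows that for knowledge, once uniqueness fails, no set of models is enough. Theorem~\ref{thm:languages} is in the tradition of Lindstr\"om theorems \cite{Barwise,vB}, with the identification of duplicates in place of boundedness or compactness. For probabilistic types, quotients adapted to a given game are studied by Gossner and Veiel \cite{GV}.

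Section~\ref{sec:pre} sets up the framework. Section~\ref{sec:tra} treats languages and classes, Section~\ref{sec:gam} treats games, and Section~\ref{sec:con} records what remains open.

\section{Preliminaries}\label{sec:pre}

Throughout, there are $n\geq2$ agents, $1,\dots,n$, and a finite nonempty set $X$ of states. A \defin{knowledge space} $\T$ consists of
\begin{itemize}
\item a nonempty set $\Omega$ of \emph{worlds}, with a map $w\mapsto w_0$ from $\Omega$ to $X$;
\item pairwise disjoint sets $T_i$ of \emph{$i$-types}, with surjections $w\mapsto w_i$ from $\Omega$ to $T_i$.
\end{itemize}
The \defin{cell} of an $i$-type $t$ is $\Omega(t)=\{w : w_i=t\}$. So a knowledge space is an ordinary partition (S5) model in which the cells have been given names. Types of different agents are \defin{neighbors} if their cells meet.

A \defin{homomorphism} $f:\T\to\T'$ sends worlds to worlds and types to types so that $f(w)_0=w_0$ and $f(w)_i=f(w_i)$. It is a \defin{morphism} if, in addition, it maps the cell of each type $t$ \emph{onto} the cell of $f(t)$. The inclusion of a space in a disjoint union is a morphism. A member of a class $\Cl$ of spaces is \defin{terminal} if every member of $\Cl$ has a unique morphism to it.

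A \defin{language} is a set $\La$ of formulas, each of which is true or false at each world of each space. We require that $\La$ contain each $x\in X$, true at $w$ iff $w_0=x$, and that it be closed under $\lnot$, $\land$, and the operators $K_i$. The connectives have their usual meaning. A type \emph{knows} $\phi$ if $\phi$ is true throughout its cell, and $K_i\phi$ is true at $w$ iff $w_i$ knows $\phi$. Nothing is assumed about how the remaining formulas are evaluated. The language is \defin{invariant} if morphisms preserve truth values.

The \defin{description} $D(w)$ of a world is the set of formulas true at it. The description $d(t)$ of a type is the set of formulas it knows, tagged with the name of its agent. Note that $D(w)$ determines $w_0$ and each $d(w_i)$. Following \cite{BH}, a space $\U\in\Cl$ is \defin{universal for $\Cl$ with respect to $\La$} if the description of every world of every member of $\Cl$ is the description of exactly one world of $\U$. For a set $\Gamma$ of formulas, $\Mod(\Gamma)$ is the class of \defin{models} of $\Gamma$, the spaces in which $\Gamma$ is true at every world.

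The smallest language is the finitary language $\La_K$. The \defin{infinitary formulas} are obtained by also allowing conjunctions of arbitrary sets of formulas; common knowledge is an example. A \defin{fragment} is a language that consists of infinitary formulas and is closed under subformulas. Every set of infinitary formulas lies in a fragment, and a routine induction shows that fragments are invariant.

The levels of the knowledge hierarchy are given by equivalence relations $\sim_\alpha$, which may relate objects in different spaces. For worlds, $w\sim_\alpha w'$ iff $w_0=w'_0$ and $w_i\sim_\alpha w'_i$ for all $i$. For types of the same agent, $t\sim_\alpha t'$ iff, for all $\beta<\alpha$, each world in the cell of either type is $\sim_\beta$-related to some world in the cell of the other. The relations become finer as $\alpha$ grows. By induction, $\sim_\alpha$ has only a set of classes, and these are defined by the formulas
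\[
\chi^\alpha_w=w_0\land\bigwedge_i\chi^\alpha_{w_i},
\qquad
\chi^\alpha_t=\bigwedge_{\beta<\alpha}\Bigl(K_i\bigvee_{w\in\Omega(t)}\chi^\beta_w\ \land\bigwedge_{w\in\Omega(t)}\lnot K_i\lnot\chi^\beta_w\Bigr)\quad(t\in T_i).
\]
Hence a property that is determined by some level is defined by an infinitary formula.

Finally, $V_\alpha$ denotes the tree of finite, strictly decreasing sequences of ordinals below $\alpha$. It has no infinite branch. If each node is given the least ordinal \emph{height} that exceeds the heights of all its children, then the root has height $\alpha$.

\section{Translations}\label{sec:tra}

\subsection{Identifying duplicates}

The translation of \cite{BH} replaces worlds and types by their descriptions. For knowledge, its soundness comes from the following form of the standard filtration argument.

\begin{lemma}\label{lem:merge}
Let $\Sigma$ be a set of infinitary formulas closed under subformulas, and let $f:\T\to\T'$ be a surjective homomorphism. Suppose that $i$-types with the same image agree on whether they know $\psi$, whenever $K_i\psi\in\Sigma$. Then $w$ and $f(w)$ satisfy the same formulas of $\Sigma$.
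\end{lemma}

\begin{proof}
Use induction on formulas; only $K_i\psi$ needs comment. Since $f$ is surjective, the cell of $f(t)$ is the union of the sets $f(\Omega(t'))$ with $f(t')=f(t)$. By the induction hypothesis, $f(t)$ knows $\psi$ iff all these $t'$ do. By assumption, this holds iff $t$ knows $\psi$.
\end{proof}

We use the lemma in three ways. First, we can \defin{glue} spaces: take their disjoint union and identify some types of the same agent, merging their cells. If the identified types agree as in the lemma, gluing preserves the formulas of $\Sigma$.

Second, if $\Sigma$ is finite, we can identify all types that agree in this way, and then all worlds that have the same state and the same types. This \defin{filtration} preserves $\Sigma$ and has at most $|X|\,2^{n|\Sigma|}$ worlds.

Third, let $\La$ be a fragment and let $\Gamma\subseteq\La$ have a model. The \defin{canonical model} of $\Gamma$ has as its worlds and types the descriptions of worlds and types in models of $\Gamma$; the world $D(w)$ has state $w_0$ and types $d(w_i)$. Apply the lemma to the description map on a disjoint union of models that realizes all these descriptions. It shows that each world and type of the canonical model is its own description. So the canonical model is universal for $\Mod(\Gamma)$ with respect to $\La$. This is essentially the known positive result \cite{Aumann,Heifetz97,Meier,Fukuda}. As in \cite{BH}, worlds factor: in a fragment, induction on formulas shows that $D(w)$ is determined by $w_0$ and the $d(w_i)$.

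\subsection{Languages}

How far beyond fragments does the method extend? For an arbitrary language $\La$, call a surjective homomorphism a \defin{contraction} if it identifies only worlds with the same description and only types with the same description. The translation of \cite{BH} identifies all duplicates, while that of Galeazzi and Lorini \cite{GL} retains them; a contraction identifies any number of them. Say that $\La$ \defin{tolerates contraction} if all its contractions preserve truth values. This expresses the idea that duplicates really are redundant.

\begin{theorem}\label{thm:languages}
A property of worlds is expressible in some invariant language that tolerates contraction if and only if it is expressible by an infinitary formula.
\end{theorem}

\begin{proof}
Fragments tolerate contraction by Lemma~\ref{lem:merge}, which gives one direction. For the other, let $\La$ be invariant and tolerate contraction. Call a pair $(E,E')$ of descriptions \emph{persistent} if for every $\alpha$ there are worlds $w\sim_\alpha w'$ with $D(w)=E$ and $D(w')=E'$. There is only a set of pairs, so there is an ordinal $\gamma$ such that $(D(w),D(w'))$ is persistent whenever $w\sim_\gamma w'$. It suffices to show that $E=E'$ for every persistent pair, since every formula of $\La$ is then determined by level $\gamma$.

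Form a space $\mathcal H$ whose worlds are the persistent pairs. The state of $(E,E')$ is the state common to $E$ and $E'$. Its $i$-type is the pair of $i$-type descriptions that $E$ and $E'$ determine. Let $\kappa$ be an infinite regular cardinal greater than the number of worlds of $\mathcal H$.

Fix a world $h^*$ of $\mathcal H$, and choose worlds $v\sim_{\gamma+\kappa}v'$, in spaces $\T$ and $\T'$, with $(D(v),D(v'))=h^*$. For worlds $w$ of $\T$ and $h$ of $\mathcal H$, write $w\lhd h$ if
\[
\text{for every $\beta<\kappa$ there is $w'$ in $\T'$ with $w\sim_{\gamma+\beta}w'$ and $(D(w),D(w'))=h$.}
\]
Define $t\lhd z$ for types in the same way, with $d$ in place of $D$. Then $v\lhd h^*$, and $w\lhd h$ implies $w_0=h_0$ and $w_i\lhd h_i$.

Suppose that $t\lhd z$ and $w\in\Omega(t)$. We claim that $w\lhd h$ for some $h$ in the cell of $z$. For each $\beta<\kappa$, choose $t'\sim_{\gamma+\beta+1}t$ in $\T'$ with $(d(t),d(t'))=z$, and then a world $w'$ in the cell of $t'$ with $w\sim_{\gamma+\beta}w'$. The pair $(D(w),D(w'))$ is persistent and lies in the cell of $z$. By the choice of $\kappa$, a single pair $h$ arises for unboundedly many $\beta<\kappa$, and then $w\lhd h$.

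Now form the space whose worlds are the pairs $(w,h)$ with $w\lhd h$, where $(w,h)$ has state $w_0$ and types $(w_i,h_i)$. By the claim, its projection to $\T$ is a morphism. By invariance, the description of $(w,h)$ is $D(w)$, the first component of $h$. Likewise, the description of a type $(t,z)$ is the first component of $z$. The projection to $\mathcal H$ is a homomorphism whose image contains $h^*$.

Take the disjoint union of these spaces over all $h^*$. Its projection to $\mathcal H$ is a contraction. Hence each world $(E,E')$ of $\mathcal H$ has description $E$. The same argument with the two components exchanged shows that it has description $E'$, so $E=E'$.
\end{proof}

\subsection{Classes}

We turn to the other parameter of universality. One might hope to recover a terminal space by a common knowledge assumption that lets the hierarchy grow beyond the language for a while and then stop. The next theorem shows that this cannot happen.

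\begin{theorem}\label{thm:classes}
Let $\La$ be a fragment, let $\Gamma\subseteq\La$ have a model, and let $\Can$ be its canonical model. Either $\Can$ is terminal in $\Mod(\Gamma)$, or no space receives a morphism from every model of $\Gamma$.
\end{theorem}

\begin{proof}
The description map from a model of $\Gamma$ to $\Can$ is a homomorphism, and by invariance it is the only possible morphism. So if $\Can$ is not terminal, there are a model $\mathcal S$, an $i$-type $s$ of $\mathcal S$, and a world $E$ of $\Can$ in the cell of $c=d(s)$, such that no world in the cell of $s$ has description $E$.

The cell of $s$ realizes infinitely many descriptions. Otherwise some $\phi\in E$ would be false throughout it, so that $c$ would know $\lnot\phi$, although $E$ is in its cell. Since worlds factor and there are finitely many states and agents, some agent $j\neq i$ has five types $s_0,\dots,s_4$ that are neighbors of $s$ and have distinct descriptions $e_0,\dots,e_4$. In $\Can$, each $e_k$ is a neighbor of $c$.

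We use these to define a directed graph in an arbitrary space. Call a type with description $c$ \emph{full} if its cell realizes $E$, and \emph{deficient} otherwise. For $k\in\{0,1,2\}$, a full type has \emph{mark} $k$ if it has a neighbor with description $e_k$ that has a deficient neighbor. Write $t\to t'$ if, for some $k$, $t$ has mark $k$ and $t'$ has mark $k+1$ modulo $3$, and the two have a common neighbor with description $e_3$ or $e_4$.

A morphism $f$ preserves descriptions, maps cells onto cells, and therefore maps the neighbors of $t$ onto those of $f(t)$. It follows that $t$ and $f(t)$ agree on fullness, deficiency, and marks, and that $f$ maps the $\to$-successors of $t$ onto those of $f(t)$. So if $t$ has ordinal height $\alpha$ with respect to $\to$, then so does $f(t)$. A single space has only a set of types, so it suffices to produce every height in some model of $\Gamma$.

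For each node $v$ of $V_\alpha$, take copies $\Can_v$ of $\Can$ and $\mathcal S_v$ of $\mathcal S$. Writing $|v|$ for the length of $v$, glue as follows.
\begin{itemize}
\item Identify $e_k$ in $\Can_v$ with $s_k$ in $\mathcal S_v$, where $k=|v|\bmod 3$.
\item If $|v|$ is even, identify $e_3$ in $\Can_v$ with $e_3$ in $\Can_u$ for every child $u$ of $v$. If $|v|$ is odd, do the same with $e_4$.
\end{itemize}
By Lemma~\ref{lem:merge}, no description changes, so the result is a model of $\Gamma$. The cells of $i$-types do not change either. The copy $c_v$ of $c$ in $\Can_v$ is full and has exactly one neighbor with each description $e_k$. It has the mark $|v|\bmod3$, because the copy of $s$ in $\mathcal S_v$ is deficient. It has no other mark, because the other two of $e_0,e_1,e_2$ were not glued to anything, and $c_v$ is the only type in $\Can_v$ with description $c$.

The types with description $c$ that share an $e_3$- or $e_4$-neighbor with $c_v$ are the $c_u$ for which $u$ is $v$ itself, its parent, a sibling, or a child. Only the children have the next mark. Thus $\to$ reproduces $V_\alpha$, and the copy of $c$ at the root has height $\alpha$.
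\end{proof}

The second paragraph of the proof shows that $\Can$ is terminal if all its cells are finite. For $\La_K$ the converse holds too. By compactness of S5, an infinite cell contains a world $E$ that no formula separates from the rest of the cell. Add a new type whose cell is a copy of this one without $E$, where the new worlds keep their states and the types of the other agents. By induction on formulas, each copied world has the description of its original and no old description changes, so the description map is not a morphism. Hence a finitary theory that has a model has a terminal one exactly when all cells of its canonical model are finite.

\section{Universal Spaces and Games}\label{sec:gam}

Terminality is more than an application needs. To analyze one game, we need only a universal space for some language that can describe behavior in that game. We now determine when there is one, without assuming invariance or tolerance of contraction.

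\subsection{Rationalizability}

A \defin{finite game} specifies a finite nonempty set $A_i$ of actions and a payoff function $u_i:X\times A\to\mathbb R$ for each agent. As usual, $A=\prod_jA_j$ and $A_{-i}=\prod_{j\neq i}A_j$. For $S\subseteq X\times A_{-i}$, let $\BR_i(S)$ be the set of actions that maximize $i$'s expected payoff under some probability distribution on $S$. The only property of $\BR_i$ used in the general argument is that it is monotone in $S$.

A \defin{position} in a knowledge space is a pair $(t,a)$ with $t\in T_i$ and $a\in A_i$. If play is confined to a set $Q$ of positions, the outcomes that an $i$-type $t$ considers possible are
\[
\Out(Q,t)=\{(w_0,a_{-i}) : w\in\Omega(t)\text{ and }(w_j,a_j)\in Q\text{ for all }j\neq i\}.
\]
Let $R^0$ be the set of all positions, let $(t,a)\in R^{\alpha+1}$ iff $a\in\BR_i(\Out(R^\alpha,t))$, and take intersections at limit ordinals. The sequence decreases to a fixed point $R^\infty$, whose members are \defin{rationalizable}. The \defin{rank} $\rho(t,a)$ is the largest $\alpha$ with $(t,a)\in R^\alpha$, or $\infty$ if $(t,a)$ is rationalizable. Two facts follow by induction.
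\begin{itemize}
\item[(R1)] Homomorphisms do not lower ranks: $\rho(f(t),a)\geq\rho(t,a)$. In particular, gluing further spaces to a space does not lower them.
\item[(R2)] For finite $k$, the condition $(w_i,a)\in R^k$ is expressed by a formula $r^k_{i,a}$ of $\La_K$. Here $r^0_{i,a}$ is a tautology, and
\[
r^{k+1}_{i,a}=\bigvee_{S\,:\,a\in\BR_i(S)}\ \bigwedge_{(x,a_{-i})\in S}\lnot K_i\lnot\Bigl(x\land\bigwedge_{j\neq i}r^k_{j,a_j}\Bigr).
\]
\end{itemize}
A language \defin{expresses rationalizability} on a class $\Cl$ if, for each $i$ and $a\in A_i$, it has a formula that is true at a world $w$ of a member of $\Cl$ exactly when $(w_i,a)$ is rationalizable.

Our running example is \defin{the bet}, a version of the betting problem of \cite{SG}. There are two agents and two states, $x_1$ and $x_2$. Each agent accepts or declines. Declining yields $0$, and accepting costs $1$. If both accept and the state is $x_i$, then agent $i$ receives $2$ from the other agent, $j$. Declining is always rationalizable, and accepting belongs to $\BR_i(S)$ iff $(x_i,\text{accept})\in S$.

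Draw each world $w$ with state $x_i$ as an arrow from the winner's type $w_i$ to the loser's type $w_j$. A knowledge space then becomes a bipartite directed graph. Accepting survives round $\alpha+1$ at $t$ iff it survives round $\alpha$ at the head of some arrow leaving $t$. So accepting is rationalizable iff an infinite path starts at $t$, and otherwise its rank is the height of $t$.

\subsection{Anchors}

It is tempting to argue that the description map into a universal space is a homomorphism, and then to apply (R1). But the descriptions do not determine the partitions of a universal space. Heifetz \cite{Heifetz99} showed that many different partitions are compatible with the descriptions in $\La_K$. We therefore need a condition under which this freedom disappears.

A type is \defin{anchored} if some formula of $\La_K$ is true at a finite, nonzero number of worlds in its cell. A space is anchored if all its types are.

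\begin{lemma}\label{lem:anchor}
Suppose that, for every ordinal $\alpha$, the class $\Cl$ contains an anchored space with a non-rationalizable position of rank at least $\alpha$. Then no language that expresses rationalizability on $\Cl$ has a universal space for $\Cl$.
\end{lemma}

\begin{proof}
Suppose that $\U$ is universal with respect to such a language. Let $\T\in\Cl$ be anchored, and let $f(w)$ be the unique world of $\U$ with description $D(w)$. We show that $f$ is a homomorphism. It clearly preserves states.

Let $t$ be an $i$-type of $\T$. Choose a formula $\chi$ that is true at only finitely many worlds of $\Omega(t)$, one of which is $v$. By conjoining finitely many formulas of $D(v)$, we can assume that every world of $\Omega(t)$ satisfying $\chi$ has description $D(v)$. Each $w\in\Omega(t)$ then satisfies
\[
\lnot K_i\lnot\chi\qquad\text{and}\qquad K_i(\chi\to\psi)\quad\text{for all }\psi\in D(v).
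\]
So does $f(w)$. Hence agent $i$'s cell at $f(w)$ contains a world with description $D(v)$, which must be $f(v)$. Thus $f$ maps $\Omega(t)$ into a single cell, as required.

If $(t,a)$ is non-rationalizable and has rank at least $\alpha$, then $(f(t),a)$ has rank at least $\alpha$ by (R1). It is also non-rationalizable, because $f$ preserves descriptions. So the ordinal ranks in $\U$ are unbounded. This is impossible, since its positions form a set.
\end{proof}

\begin{proposition}\label{pro:bet}
No language that expresses rationalizability in the bet has a universal space for the class of all knowledge spaces.
\end{proposition}

\begin{proof}
Add one node above the root of $V_\alpha$ and direct the edges from parents to children. Read the result as a knowledge space, with the levels belonging alternately to the two agents. The cell of the top node is a single world. Every other type has exactly one incoming arrow, and this is the only world in its cell at which it loses. So the space is anchored. At the root of $V_\alpha$, accepting has rank $\alpha$. Now apply Lemma~\ref{lem:anchor}.
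\end{proof}

For agent $1$, the rationalizability of accepting is expressed by the greatest fixed point
\[
\nu z.\ \lnot K_1\lnot\bigl(x_1\land\lnot K_2\lnot(x_2\land z)\bigr),
\]
and similarly for agent $2$. So the fixed-point logic of knowledge \cite{HM}, already with two agents and two states, has no canonical model. No partitions whatever on the set of its satisfiable descriptions make each description true at itself.

\subsection{Certificates}\label{sec:cer}

In a general game, we have to produce transfinite ranks from large finite ones. The natural method is to glue examples together. The danger is that two glued spaces may justify each other's actions in a circle, so that an action that was eliminated becomes rationalizable. We prevent this by recording, at each type, a finite amount of information about the order of elimination and the reasons for it. The device is adapted from the annotations used for the $\mu$-calculus \cite{Kozen,SE,Vardi}.

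Fix a finite game and a formula $\xi\in\La_K$ that has a model, and let $\Sigma$ be the set of subformulas of $\xi$. A \defin{signature} for agent $i$ consists of the name $i$, a set $\Lambda\subseteq\Sigma$, a set $Z\subseteq A_i$, a strict partial order $<$ on $Z$, and a set $S_a\subseteq X\times A_{-i}$ for each $a\in Z$. Let $N$ be the number of pairs $(\sigma,a)$ in which $\sigma$ is a signature and $a$ is an action of its agent. This number does not depend on the payoffs, and
\[
N\leq\sum_i|A_i|\,2^{|\Sigma|+|A_i|+|A_i|^2+|X||A|}.
\]

Suppose that each type in a model of $\xi$ is assigned a signature for its agent. Call $(t,a)$ \defin{doomed} if $a$ belongs to the set $Z$ of $t$'s signature. A \defin{certificate} is such an assignment together with a well-founded strict partial order $\prec$ on the doomed positions, such that the following hold for each $i$-type $t$ and its signature.
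\begin{itemize}
\item[(C1)] $\Lambda$ is the set of formulas $K_i\psi\in\Sigma$ such that $t$ knows $\psi$.
\item[(C2)] For $a,b\in Z$, we have $(t,a)\prec(t,b)$ iff $a<b$.
\item[(C3)] For $a\in Z$, we have $a\notin\BR_i(S_a)$ and $\Out(Q,t)\subseteq S_a$, where $Q$ is the set of all positions that are not $\prec$-below $(t,a)$.
\item[(C4)] For $a\in A_i\setminus Z$, the position $(t,a)$ is rationalizable.
\end{itemize}
A \defin{certified model} is a model of $\xi$ equipped with a certificate.

\begin{lemma}\label{lem:cert}
Every model of $\xi$ has a certificate. In a certified model, the doomed positions are exactly the non-rationalizable ones.
\end{lemma}

\begin{proof}
For the first claim, doom the non-rationalizable positions and put $p\prec q$ iff $\rho(p)<\rho(q)$. Define $\Lambda$ and $<$ by (C1) and (C2). The set $Q$ in (C3) is then $R^{\rho(t,a)}$, so we can take $S_a=\Out(R^{\rho(t,a)},t)$.

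For the second claim, by (C4) it is enough to rule out a doomed rationalizable position. Let $(t,a)$ be a $\prec$-minimal one. Then $R^\infty$ is contained in the set $Q$ of (C3), so $a\in\BR_i(\Out(R^\infty,t))\subseteq\BR_i(S_a)$, a contradiction.
\end{proof}

Let $\T$ be a certified model, and let $(\T_\lambda)$ be any family of certified models, each with a distinguished type called its \emph{root}. To \defin{attach} the family to $\T$ is to glue the root of each $\T_\lambda$ to a type of $\T$ with the same signature. Many roots may be glued to the same type.

\begin{lemma}\label{lem:attach}
The result of attaching is a model of $\xi$, and it has a certificate in which every type keeps its signature.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:merge}, the result is a model of $\xi$ and satisfies (C1). Condition (C4) follows from (R1). Let $\prec^*$ be the transitive closure of the union of the given orders.

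Consider a descending path, each step of which is taken in one of the given orders. Between two consecutive visits to positions of $\T$, the path either takes a single step in $\T$ or stays within a single $\T_\lambda$. In the latter case both visits are at the root of $\T_\lambda$. By transitivity in $\T_\lambda$ and (C2), the later visit is then below the earlier one in the order of $\T$. So in all cases the visits to $\T$ form a descending sequence in $\T$. An infinite path would have to leave $\T$ for good and remain in one $\T_\lambda$, which is impossible. Hence $\prec^*$ is a well-founded strict partial order, and it restricts to the given order on $\T$.

It also restricts to the given order on each $\T_\lambda$. Indeed, if a path between two positions of $\T_\lambda$ visits $\T$, its first and last visits are at the root of $\T_\lambda$. The part between them, if any, can be replaced by one step in $\T_\lambda$. This proves (C2).

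For (C3), let $(t,a)$ be doomed. Each world in the cell of $t$ comes from one of the original models, in which $t$ has the same signature. A position of that model that is not $\prec^*$-below $(t,a)$ was not below it originally. So the outcomes contributed by this world lie in $S_a$.
\end{proof}

\subsection{The dichotomy}

We can now carry out the gluing. Some care is needed to keep the infinite cells anchored, since we are not free to add states as markers. The anchors will be worlds at which some action is eliminated neither very early nor very late.

\begin{lemma}\label{lem:pump}
Suppose that $R^N\neq R^\infty$ in some model of $\xi$. Then for every ordinal $\alpha$, some anchored model of $\xi$ has a non-rationalizable position of rank at least $\alpha$.
\end{lemma}

\begin{proof}
For finite $k$, let $P_k$ be the set of pairs $(\sigma,a)$ such that some \emph{finite} certified model has a type $t$ with signature $\sigma$ and $\rho(t,a)\geq k$. These sets decrease and have at most $N$ elements, so $P_m=P_{m+1}$ for some $m\leq N$. Call a position $(t,a)$ in a certified model \emph{good} if $(\sigma,a)\in P_m$, where $\sigma$ is the signature of $t$. Call $\sigma$ \emph{critical} if $(\sigma,a)\in P_m$ for some $a$ in its set $Z$.

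A critical signature exists. By hypothesis, some model of $\xi$ has a position of rank exactly $N$. By (R2) and filtration, so does some finite model. Certify that model by Lemma~\ref{lem:cert}; the position is then doomed and good.

For each critical $\sigma$, fix a finite certified model $\F_\sigma$ with a root of signature $\sigma$, such that every good position at the root has rank at least $m+1$. Since $P_m=P_{m+1}$, there is a finite witness for each action separately, and we attach these witnesses to one another at their roots.

Define rooted certified models $\M^\alpha_\sigma$, for critical $\sigma$, by recursion on $\alpha$. Begin with a copy of $\F_\sigma$, called the \emph{stem}, whose root is the root of $\M^\alpha_\sigma$. For each $\beta<\alpha$, take another copy of $\F_\sigma$, called the \emph{$\beta$-branch}. To each non-root type of the $\beta$-branch that has a critical signature $\tau$, attach a copy of $\M^\beta_\tau$. Then attach all the enlarged branches, by their roots, to the root of the stem. By Lemma~\ref{lem:attach}, the result is a certified model.

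\medskip\noindent\emph{Claim 1. In $\M^\alpha_\sigma$, every good position at a non-root type of the $\beta$-branch has rank at least $\beta$, and every good position at the root has rank at least $\alpha$.}

Use induction on $\alpha$. Consider a good position at a non-root type of the $\beta$-branch. If it is not doomed, its rank is $\infty$. If it is doomed, its type has a critical signature, and its rank is at least $\beta$ by the induction hypothesis and (R1).

Now let $(t,a)$ be a good position at the root. In $\F_\sigma$, the action $a$ is a best response to $\Out(R^m,t)$. The positions that contribute to this set have rank at least $m$ in $\F_\sigma$, so they are good. They belong to other agents, so they are not at the root. Their copies in the $\beta$-branch therefore have rank at least $\beta$, and $\rho(t,a)\geq\beta+1$. This holds for all $\beta<\alpha$, which proves the claim.

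\medskip\noindent\emph{Claim 2. In $\M^\alpha_\sigma$, every position of rank at least $m$ is good.}

The sets $X\times A_{-i}$ are finite. So, by induction on finite $k$, a position of rank at least $k$ has a finite set of witnessing worlds: its rank is at least $k$ in every subspace that contains them. Now $\M^\alpha_\sigma$ is a tree of finite pieces, each attached by its root to its parent piece. Any finite set of worlds lies in a finite union of pieces that is closed under parents. By Lemma~\ref{lem:attach}, this union is a finite certified model with the same signatures. The claim follows from the definition of $P_m$.

\medskip\noindent\emph{Claim 3. The space $\M=\M^\alpha_\sigma$ is anchored.}

A type with a finite cell is anchored by a tautology. Any other type $t$, say of agent $i$, is the root of a copy of some $\M^\delta_\tau$ inside $\M$. Its cell contains finitely many worlds from the stem of this copy, finitely many from each of its branches, and finitely many from the piece, if any, to which the copy is attached.

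Let $\ell$ be the number of positions of $\F_\tau$. By (R2), there is a formula $\chi\in\La_K$ that is true at $w$ iff
\[
m\leq\rho(w_j,b)<m+\ell\quad\text{for some $j\neq i$ and $b\in A_j$.}
\]
Ranks are computed in $\M$ unless we say otherwise. By Claims 1 and 2 and (R1), a position at a non-root type of the $\beta$-branch has rank less than $m$ or at least $\beta$. So $\chi$ is false at the worlds of the $\beta$-branch whenever $\beta\geq m+\ell$. Thus $\chi$ is true at only finitely many worlds of $\Omega(t)$. We find one such world in the stem.

Choose $a$ so that $(t,a)$ is minimal among the good doomed positions at $t$. Let $\prec$ be the order of the stem's own certificate, and let $Y$ be the set of positions of the stem that are $\prec$-below $(t,a)$. For $p\in Y$, let $g(p)<\ell$ be the number of positions below $p$. We show by induction along $\prec$ that
\begin{equation}\label{eq:bound}
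\rho(p)\leq m+g(p)\qquad\text{for all }p\in Y.
\end{equation}
If $p$ is at $t$, it is not good, by the choice of $a$. Then $\rho(p)<m$ by Claim 2. Otherwise $p=(t',b)$ for a non-root type $t'$ of the stem. Nothing is attached to $t'$, so its cell in $\M$ is its cell in the stem. Put $k=m+g(p)$. Every $q\prec p$ lies in $Y$ and has $g(q)<g(p)$, so $\rho(q)<k$. By (C3) for the stem, $\Out(R^k,t')$ is contained in a set to which $b$ is not a best response. Hence $p\notin R^{k+1}$, which proves (\ref{eq:bound}).

In $\F_\tau$, the action $a$ is a best response to $\Out(R^m,t)$ but not to $S_a$. So there are a world $w$ of the stem in the cell of $t$, and actions $a_{-i}$, such that $(w_0,a_{-i})\notin S_a$ and each $(w_j,a_j)$, $j\neq i$, has rank at least $m$ in $\F_\tau$. By (C3), one of these positions lies in $Y$. Its rank in $\M$ is at least $m$ by (R1), and less than $m+\ell$ by (\ref{eq:bound}). So $\chi$ is true at $w$, and the claim is proved.

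\medskip
For critical $\sigma$, the root of $\M^\alpha_\sigma$ has a good doomed position. It is non-rationalizable by Lemma~\ref{lem:cert} and has rank at least $\alpha$ by Claim 1.
\end{proof}

\begin{theorem}\label{thm:games}
Fix a finite game and a formula $\xi\in\La_K$ that has a model, and let $N$ be the integer defined in Section~\ref{sec:cer}. The following are equivalent.
\begin{itemize}
\item[(a)] $R^\infty=R^N$ in every model of $\xi$.
\item[(b)] For some ordinal $\alpha$, $R^\infty=R^\alpha$ in every model of $\xi$.
\item[(c)] For some ordinal $\alpha$, types $t\sim_\alpha t'$ in models of $\xi$ always have the same rationalizable actions.
\item[(d)] Some language that expresses rationalizability on $\Mod(\xi)$ has a universal space for $\Mod(\xi)$.
\end{itemize}
When these conditions hold, the language in (d) can be taken to be $\La_K$. For games with rational payoffs, it is decidable from the game and $\xi$ whether they hold.
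\end{theorem}

\begin{proof}
Clearly (a) implies (b). Induction on $\alpha$ shows that, if $t\sim_\alpha t'$, then $(t,a)\in R^\alpha$ iff $(t',a)\in R^\alpha$. So (b) implies (c). Given (c), the rationalizability of each action is expressed on $\Mod(\xi)$ by a disjunction of formulas $\chi^\alpha_t$. The canonical model of $\xi$ in a fragment containing these disjunctions witnesses (d). If (a) fails, then (d) fails by Lemmas~\ref{lem:pump} and~\ref{lem:anchor}.

Under (a), the formulas $r^N_{i,a}$ of $\La_K$ express rationalizability, and the canonical model for $\La_K$ is universal. Finally, (a) fails iff one of the formulas $r^N_{i,a}\land\lnot r^{N+1}_{i,a}$ is true somewhere in a model of $\xi$. For rational payoffs, linear programming computes $\BR_i$ and hence these formulas. By filtration, it is enough to search the models up to a computable finite size.
\end{proof}

Taking $\xi$ to be a tautology gives the result for the class of all knowledge spaces. The choice of $\xi$ can matter. If it is commonly known in the bet that agent $1$ knows the state, then each of her types has only outgoing or only incoming arrows. No path has more than two arrows, and the conditions of the theorem hold.

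\subsection{Knowledge and belief}

The proof of Proposition~\ref{pro:bet} relies on the fact that an arrow lies in the cells of both its endpoints. This is the truth axiom at work: the loser at a world must consider that world possible. We now show that the proposition fails without it.

A \defin{belief space} for the bet consists of nonempty sets $T_1$ and $T_2$, and a nonempty set $b(t)\subseteq X\times T_j$ for each $t\in T_i$, where $j\neq i$. The worlds are all the triples in $X\times T_1\times T_2$. The formula $B_i\phi$ holds at $w$ if $\phi$ holds at every world that combines $w_i$ with a member of $b(w_i)$. Rationalizability is defined as before, with these worlds in place of the cell. Write $t\to t'$ if $t\in T_i$ and $(x_i,t')\in b(t)$. Again, declining is always rationalizable, and accepting is rationalizable for $t$ iff an infinite path starts at $t$. Let $r_i$ be a formula saying that accepting is rationalizable for agent $i$.

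\begin{proposition}\label{pro:belief}
Consider the language generated from $X\cup\{r_1,r_2\}$ by $\lnot$, $\land$, $B_1$, and $B_2$. There is a belief space that realizes exactly once every description realized in any belief space.
\end{proposition}

\begin{proof}
For an $i$-type $t$, let $d(t)$ now be the set of formulas of the form $r_i$ or $B_i\phi$ that are true at $t$. The description of a world $(x,t_1,t_2)$ and the triple $(x,d(t_1),d(t_2))$ determine each other. Take as $i$-types all the sets $d(t)$ that arise from $i$-types in belief spaces. For each such set $e$, choose a type $t_e$ with $d(t_e)=e$; if $r_i\notin e$, choose one of least possible height. Put
\[
b(e)=\{(x,d(t')) : (x,t')\in b(t_e)\}.
\]

If $r_i\in e$, then $e\to e'$ for some $e'$ containing $r_j$. Repeating this gives an infinite path from $e$. If $r_i\notin e$ and $e\to e'$, then $e'=d(t')$ for some $t'$ with $t_e\to t'$. So $r_j\notin e'$, and the height of $t_{e'}$ is at most that of $t'$, which is less than that of $t_e$. Thus no infinite path starts at $e$. Therefore $r_i$ is true at $e$ iff $r_i\in e$.

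The same follows for $B_i\phi$ by induction. The formula $\phi$ is a Boolean combination of states, $r_1$, $r_2$, and shorter belief formulas. So it has the same truth value at the world formed from $x$, $e$, and $d(t')$ as at the world formed from $x$, $t_e$, and $t'$. Hence $d(e)=e$ for every type $e$, and the proposition follows.
\end{proof}

With beliefs, then, each description can be given a realization of least height. With knowledge, an anchored type forces its incoming arrows on the universal space, and the height can no longer be kept down.

Adding probabilities to the partitions does not remove the problem. The proof of Lemma~\ref{lem:anchor} is unaffected if each type also carries a probability measure on its cell and the language refers to these measures; the spaces of Proposition~\ref{pro:bet} can be equipped with point masses. Moreover, the infinite paths still matter to Bayesian agents. Suppose that the bet is offered only if both agents first choose, simultaneously, to pay a prohibitive entry fee. Neither pays, so Bayes' rule leaves their beliefs at the betting stage unrestricted within their cells. A type can accept in equilibrium only if it has an arrow to another accepting type. Conversely, it is an equilibrium for exactly the types with infinite paths to accept. So, if strategies are not required to be measurable, Proposition~\ref{pro:bet} also applies to the statement that a type accepts in some pure weak perfect Bayesian equilibrium.

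\section{Conclusion}\label{sec:con}

Identifying duplicates is sound for knowledge throughout infinitary epistemic logic, and among invariant languages it is unrestrictedly sound nowhere beyond it. For theories in that logic, the canonical model is the only candidate for a terminal space. Rationalizability in a finite game is either expressible in the basic finitary language or lies outside every language that has a universal knowledge space. For the bet, the difference between knowledge and qualitative belief comes from the truth axiom.

Some questions remain. Theorem~\ref{thm:languages} assumes more than the existence of a universal space, and we have not characterized the languages that merely have one. Theorem~\ref{thm:games} needs a monotone best-response operator, so it does not cover criteria such as maxmin. Finally, we do not know whether Proposition~\ref{pro:belief} extends to every finite game for a suitable choice of language.

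\end{document}
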